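\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\X}{{\cal X}}
\newcommand{\Lc}{{\cal L}}
\newcommand{\dv}{\mathrm{div}\,}

\title{Causal Rate Distortion Function of Stationary Sources: An Explicit First Order Solution at Small Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For general sources with memory, the causal rate distortion function (RDF) and its optimal kernel are known only implicitly. We solve the problem explicitly, to first order as the distortion tends to zero, for two classes of stationary sources. No Markov, mixing or ergodicity assumption is made. For finite alphabets, and a distortion that vanishes exactly on the diagonal, the optimal kernel discounts each error by the relative entropy between the futures predicted by the true letter and by the reconstructed one. For Euclidean sources with finite variance and finite two-sided Fisher information, under squared error, the price of causality is a difference of two Fisher informations. It is attained by a Bayesian filter that observes the source in white Gaussian noise.
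\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{CAUSAL RDF AT SMALL DISTORTION}{CAUSAL RDF AT SMALL DISTORTION}

\section{Introduction}\label{intro}
Rate distortion theory bears on real-time estimation once the reconstruction is forbidden to anticipate the source. The resulting causal RDF goes back to Gorbunov and Pinsker \cite{GP}. Stavrou and Charalambous \cite{SC} proposed to use its minimizing kernel as a filter. Their main theorem is stated, without proof, under a stationarity assumption. For a single letter distortion $\rho$ and a Lagrange multiplier $s<0$, it gives the kernel as
\begin{equation}\label{sc}
q_i(dy_i;y^{i-1},x^i)=\frac{e^{s\rho(x_i,y_i)}\nu_i(dy_i;y^{i-1})}{\int e^{s\rho(x_i,y)}\nu_i(dy;y^{i-1})},
\end{equation}
where $\nu_i$ is the conditional law of the optimal output. Later work \cite{SSM,SCCL} found that in general a cost-to-go $g_i$, defined by a backward recursion, enters the exponent:
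\begin{equation}\label{ctg}
q_i(dy_i;y^{i-1},x^i)\propto e^{s\rho(x_i,y_i)-g_i(x^i,y^i)}\nu_i(dy_i;y^{i-1}).
\end{equation}
Both formulas are implicit. The unknowns $\nu_i$ and $g_i$ are functions of entire histories, and they depend on the kernel they are meant to describe.

Explicit answers are available for special sources. Gaussian sources are treated in \cite{DO,TKPM}. Their behavior at small error, also with delay, was studied by Pinsker and Gorbunov \cite{PG}, and we claim nothing new for them. Two-state Markov chains are treated in \cite{SKC,SSM}, and a problem equivalent to tracking a random walk within a fixed interval is solved in \cite{LKM}. For finite Markov chains there are optimality conditions and numerical methods \cite{MX,HCS}. Kostina and Hassibi \cite{KH} give a lower bound for linear sources with non-Gaussian noise. For general stationary sources with densities, the additive noise argument of Linder and Zamir \cite{LZ} is causal, and shows that the gap to the Shannon lower bound tends to zero. To our knowledge, the leading term of the price of causality has not been determined for general stationary sources.

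This paper determines that term, and the kernels that attain it. We write $R^c(D)$ for the causal RDF per letter and $H$ for the entropy rate. The results are as follows.
\begin{enumerate}
\item[1)] {\it Finite alphabets} (Theorem~\ref{thF}). Let the source be any stationary process, and let $\rho$ vanish on the diagonal and have least off-diagonal value $1$. As $s\to-\infty$, optimal kernels over long horizons satisfy, for $b\ne x_i$ and on average,
\begin{equation}\label{main1}
q_i(b;y^{i-1},x^i)=e^{s\rho(x_i,b)-K(x_{<i};x_i,b)}\,\frac{\pi(b|x_{<i})}{\pi(x_i|x_{<i})}+o(e^s).
\end{equation}
Here $\pi$ is the one-step predictor of the source, and $K$ is the relative entropy between the laws of the future after $x_i$ and after $b$. Moreover $R^c(D)=H-D\log(e\kappa_0/D)+o(D)$ whenever the explicit constant $\kappa_0$ of (\ref{kappa}) is positive.
\item[2)] {\it Euclidean alphabets} (Theorem~\ref{thE}). Let the source be stationary in $\mathbb R^k$ with finite variance, and let the Fisher information of one letter given all the others be finite. Under squared error,
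\[
R^c(D)=H-\frac k2\log\frac{2\pi eD}{k}+\frac{J_0}{2k}D+o(D),
\]
where $J_0$ is that Fisher information minus the Fisher information given the past alone. A classical Bayesian filter attains this expansion.
\item[3)] {\it Validity of} (\ref{sc}). In the setting of 2), formula (\ref{sc}) describes the optimal law of $Y_i$ given $(Y^{i-1},X_i)$ up to $o(1/|s|)$ nats per letter. For Hamming distortion and a finite-alphabet source with trivial past tail, it fails already at first order unless the source is i.i.d.\ (Corollary~\ref{fail}).
\end{enumerate}

Formula (\ref{main1}) is the expansion of (\ref{ctg}) with $\pi$ in place of $\nu_i$ and $K$ in place of $g_i$, so it involves only the source. The expansions of the RDF are proved for every finite delay as well. All results are asymptotic, and no exact formula at a fixed positive distortion is claimed.

The upper bounds condition on all letters but one, as in the erasure entropy of \cite{VW}, or use Stein's risk identity \cite{Stein}. A relative entropy also appears as a first order coefficient in the entropy of a noisy Markov chain \cite{JSS}. The lower bounds express causality through test functions with zero conditional mean, as in causal optimal transport \cite{BBLZ}.

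Section~\ref{form} formulates the problem. Section~\ref{exist} constructs the kernels. Section~\ref{nec} proves that they are first order optimal and derives the necessary conditions. Section~\ref{real} discusses realization and examples.

\section{Problem Formulation}\label{form}
The source $X=\{X_i:i\in\mathbb Z\}$ is stationary with values in $\X$, which is also the reconstruction alphabet. We write $X_i^j=(X_i,\ldots,X_j)$ and $X^n=X_0^n$. Symbols such as $X_{<j}$ and $X_{\ne j}$ refer to the two-sided sequence. Logarithms are natural, and $\KL$ denotes relative entropy. We use the Donsker--Varadhan inequality
\begin{equation}\label{DV}
\int g\,dP\le \KL(P\|Q)+\log\int e^g\,dQ .
\end{equation}
Optimizing it over bounded $g$ recovers $\KL(P\|Q)$. On a countable product of finite sets, functions of finitely many coordinates suffice.

\subsection{Causal Rate Distortion Function}
\begin{definition}
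A kernel $q(dy^n;x^n)$ has delay $\Delta\in\{0,1,\ldots,\infty\}$ if, for each $i$, its $y^i$-marginal depends only on the letters $x_l$ with $l\le i+\Delta$.
\end{definition}

Delay $0$ means that $q=\otimes_{i=0}^n q_i(dy_i;y^{i-1},x^i)$, which is the realizability constraint of \cite{SC}. The output $Y^n$ is generated from $X^n$ alone. Hence delay $\Delta$ gives the Markov chains
\begin{equation}\label{MC}
Y^j\leftrightarrow X_{\le j+\Delta}\leftrightarrow X_{>j+\Delta}.
\end{equation}
Put $d_n=\sum_{i=0}^n\rho(X_i,Y_i)$. With infima taken over kernels of delay $\Delta$, define for $D>0$ and $s<0$
\begin{gather*}
R^\Delta(D)=\lim_{n\to\infty}\ \inf_{q:\,\E d_n\le (n+1)D}\frac{I(X^n;Y^n)}{n+1},\\
\Lc_n(q,s)=\frac{I(X^n;Y^n)-s\,\E d_n}{n+1},\qquad L^\Delta(s)=\lim_{n\to\infty}\inf_q\Lc_n(q,s).
\end{gather*}
Then $R^c=R^0$ is the causal RDF, and $R^\infty$ is the classical RDF.

If kernels are applied independently to consecutive blocks, the delay is preserved and the mutual information is at most the sum over the blocks. So both limits exist and equal the infima over $n$. In the cases below $R^\Delta$ is finite, convex and nonincreasing on $(0,\infty)$, and therefore
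\begin{equation}\label{leg}
R^\Delta(D)=\sup_{s<0}\{L^\Delta(s)+sD\}.
\end{equation}
Note also that $L^\Delta$ is nonincreasing in $s$.

\subsection{Two Classes of Sources}
\begin{assumption}\label{AF}
$\X$ is finite, $\rho$ is finite, $\rho(a,a)=0$, $\min_{a\ne b}\rho(a,b)=1$, and $\Delta<\infty$.
\end{assumption}

The value $1$ is only a normalization. Let $C_j=(X_{<j},X_{j+1}^{j+\Delta})$ and $C=C_0$. Let $\pi(a|c)=P(X_0=a|C=c)$, and let $P_{c,a}$ be the law of $X_{>\Delta}$ given $C=c$ and $X_0=a$. We fix versions defined for all $c,a$, and set
\begin{gather}
K(c;a,b)=\KL(P_{c,a}\|P_{c,b})\in[0,\infty],\nonumber\\
w(c;a,b)=\pi(b|c)\,e^{-K(c;a,b)}\,1\{\rho(a,b)=1,\ \pi(a|c)>0\},\nonumber\\
\kappa_\Delta=\E\sum_{a\ne b}w(C;a,b).\label{kappa}
\end{gather}
The small parameter in this case is $\theta=e^s$.

For $\X=\mathbb R^k$, let ${\cal C}$ be the class of bounded $C^1$ functions of finitely many letters that have bounded gradient. It is dense in $L^2$. The gradient in $x_0$ is denoted by $\nabla_0$.

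\begin{assumption}\label{AE}
$\X=\mathbb R^k$, $\rho(x,y)=|x-y|^2$, $\E|X_0|^2<\infty$, and there is a square integrable $\mathbb R^k$-valued function $S$ of $X$ such that
\begin{equation}\label{ibp}
\E[\nabla_0\psi(X)]=-\E[\psi(X)S],\qquad\psi\in{\cal C}.
\end{equation}
\end{assumption}

Thus $S$ is the score of $X_0$ given $X_{\ne0}$. Its shifts are denoted by $S_i$. Set
\[
J_\Delta=\E\big|S-\E[S|X_{\le\Delta}]\big|^2=\E|S|^2-\E\big|\E[S|X_{\le\Delta}]\big|^2,\qquad J_\infty=0 .
\]
The small parameter in this case is $\sigma^2=-1/(2s)$.

We use the following standard fact \cite{Bog}. If the distributional derivatives of a probability measure on $\mathbb R^d$ are finite measures, absolutely continuous with respect to it, then it has a density in $W^{1,1}$. Hence $X^n$ has a density, with score $(\E[S_i|X^n])_{i=0}^n$ and Fisher information at most $(n+1)\E|S|^2$. By Stam's inequality \cite{DCT} and the variance bound, the differential entropy rate $H=h(X_0|X_{<0})$ is finite.

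\begin{definition}
Put $\omega=\theta$ under Assumption~\ref{AF} and $\omega=\sigma^2$ under Assumption~\ref{AE}. A sequence of triples $(s,n,q)$, with $s\to-\infty$ and $q$ of delay $\Delta$, is first order optimal if $\Lc_n(q,s)\le L^\Delta(s)+o(\omega)$.
\end{definition}

Such sequences exist along every sequence $s\to-\infty$. In particular, exact minimizers of $\Lc_n(\cdot,s)$ are first order optimal when $n$ grows fast enough.

\section{Existence of Explicit First Order Optimal Kernels}\label{exist}
This section bounds $L^\Delta$ from above by explicit kernels. The matching lower bounds are in Section~\ref{nec}.

\subsection{Finite Alphabets}
\begin{lemma}\label{upF}
Under Assumption~\ref{AF}, $L^\Delta(s)\le H-\kappa_\Delta\theta+o(\theta)$.
\end{lemma}
\begin{proof}
Fix $M<\infty$. For $a\ne b$, let $\lambda_{ab}=w(C;a,b)/\pi(a|C)$ if this ratio is defined and at most $M$, and let $\lambda_{ab}=0$ otherwise. Put $\lambda_{aa}=0$ and $\lambda(b)=\lambda_{X_0b}$. Then
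\[
\kappa^M:=\E\sum_b\lambda(b)\uparrow\kappa_\Delta\qquad(M\to\infty).
\]
For small $\theta$, define a stationary pair $(X,Y)$ as follows. Given $X$, the $Y_i$ are independent, $P(Y_0=b|X)=\theta\lambda(b)$ for $b\ne X_0$, and the same rule is shifted to the other times. Let $H_Y$ be the entropy rate of $Y$, and put
\[
\Lambda=H_Y-H(Y_0|X)-s\,\E\rho(X_0,Y_0).
\]
The last term equals $\kappa^M\theta\log(1/\theta)$.

{\it Step 1: $L^\Delta(s)\le\Lambda$.} Replace $\lambda$ by $\lambda^R=\E[\lambda|X_{-R}^\Delta]$, and let $\Lambda^R$ be the resulting value. Use this rule for $R\le i\le n-\Delta$, and put $Y_i=X_i$ at the other times in $\{0,\ldots,n\}$. This is a kernel of delay $\Delta$ whose cost tends to $\Lambda^R$ as $n\to\infty$. Now let $R\to\infty$ with $\theta$ fixed. Since $\lambda^R\to\lambda$ boundedly, $H(Y_0|X)$, the distortion and the finite dimensional laws of $Y$ converge. Entropy rate is upper semicontinuous, so $\limsup_R\Lambda^R\le\Lambda$.

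{\it Step 2: an identity.} Telescoping the entropies $H(Y^j,X_{j+1}^n)$, as in Csisz\'ar's sum identity, gives
\[
H(Y^n)-H(X^n)=\sum_{j=0}^n\big[H(Y_j|Y^{j-1},X_j^n)-H(X_j|Y^j,X_{j+1}^n)\big].
\]
By stationarity and martingale convergence,
\begin{equation}\label{id}
\Lambda=H+\ell-H(X_0|Y_{\le0},X_{>0})+\kappa^M\theta\log(1/\theta),
\end{equation}
where $\ell=H(Y_0|Y_{<0},X_{\ge0})-H(Y_0|X)\ge0$.

{\it Step 3: $\ell=o(\theta)$.} Fix $\eta>0$ and $R$. Let $\lambda'$ be $\eta+\lambda^R$, evaluated at $(Y_{-R}^{-1},X_0^\Delta)$ instead of $X_{-R}^\Delta$. Let $q'$ be the probability vector that gives mass $\theta\lambda'(b)$ to each $b\ne X_0$. It is a function of $(Y_{<0},X_{\ge0})$. Bounding relative entropy by $\chi^2$ gives
\[
\ell\le\E\,\KL(P_{Y_0|X}\|q')\le\frac\theta\eta\,\E\sum_{b\ne X_0}(\lambda(b)-\lambda'(b))^2+O(\theta^2).
\]
We have $Y_{-R}^{-1}=X_{-R}^{-1}$ with probability $1-O(\theta)$. Letting $\theta\to0$ and then $R\to\infty$ gives $\limsup\ell/\theta\le|\X|\eta$, and $\eta$ is arbitrary.

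{\it Step 4: the equivocation.} The letters $Y_{<-\Delta}$ depend only on $X_{<0}$ and independent noise. Therefore
\[
H(X_0|Y_{\le0},X_{>0})\ge H(X_0|X_{\ne0},Y_{\le0})=H(X_0|X_{\ne0},Y_{-\Delta}^0).
\]
For a nonnegative vector $v$, put $\Phi(v)=\sum_av_a\log(\sum_{a'}v_{a'}/v_a)$. This function is nonnegative, homogeneous of degree one, and nondecreasing in each coordinate. The last conditional entropy is the expected sum, over $y_{-\Delta}^0$, of $\Phi$ applied to the vector $P(X_0=\cdot\,,Y_{-\Delta}^0=y_{-\Delta}^0|X_{\ne0})$.

Write $p_a=P(X_0=a|X_{\ne0})$, and keep only the terms with $y_{-\Delta}^{-1}=X_{-\Delta}^{-1}$. This gives the lower bound $(1-O(\theta))\,\E\sum_b\Phi(v^b)$, where $v^b_b=p_b$ and $v^b_a=\theta p_a\lambda_{ab}$ for $a\ne b$.

If $\lambda_{ab}>0$, then $\pi(b|C)>0$ and $P_{C,a}\ll P_{C,b}$. So, almost surely on $\{p_a\lambda_{ab}>0\}$, we have $p_b>0$ and, by Bayes' rule,
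\[
U_{ab}:=\log\frac{p_b}{p_a\lambda_{ab}}=K(C;a,b)-\log\frac{dP_{C,a}}{dP_{C,b}}(X_{>\Delta}).
\]
Under $P_{C,a}$ this variable has mean zero and absolute mean at most $2K+2$. Since $wK\le1$ where $w>0$, the variable $p_a\lambda_{ab}U_{ab}$ is integrable and has mean zero. Now, on $\{p_b>0\}$,
\[
\Phi(v^b)\ge p_b\log\Big(1+\frac\theta{p_b}\sum_ap_a\lambda_{ab}\Big)+\theta\sum_ap_a\lambda_{ab}\Big(\log\frac1\theta+U_{ab}\Big).
\]
Sum over $b$, take expectations, and apply Fatou's lemma to the first term divided by $\theta$. We obtain
\[
H(X_0|Y_{\le0},X_{>0})\ge\kappa^M\theta+\kappa^M\theta\log(1/\theta)-o(\theta).
\]
By (\ref{id}), $\Lambda\le H-\kappa^M\theta+o(\theta)$. Finally let $M\to\infty$.
\end{proof}

\subsection{Euclidean Alphabets}
Let $N_i$ be independent standard Gaussian vectors, independent of $X$, and consider
\begin{equation}\label{bayes}
Z_i=X_i+\sigma N_i,\qquad Y_i=\E\big[X_i\,\big|\,Z^{\min(i+\Delta,n)}\big].
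\end{equation}
This defines a kernel $q^\sigma$ of delay $\Delta$.

\begin{lemma}\label{upE}
Under Assumption~\ref{AE}, for $0\le\Delta\le\infty$,
\[
L^\Delta(s)\le\limsup_{n\to\infty}\Lc_n(q^\sigma,s)\le H-\frac k2\log(2\pi\sigma^2)+\frac{J_\Delta}2\sigma^2+o(\sigma^2).
\]
\end{lemma}
\begin{proof}
By de Bruijn's identity, the derivative of $h(Z^n)$ in $\sigma^2$ is half the Fisher information of $Z^n$. The latter is at most the Fisher information of $X^n$ \cite{DCT}. Hence
\[
\frac{I(X^n;Y^n)}{n+1}\le\frac{I(X^n;Z^n)}{n+1}\le\frac{h(X^n)}{n+1}+\frac{\sigma^2}2\E|S|^2-\frac k2\log(2\pi e\sigma^2).
\]
Let $\psi\in{\cal C}^k$ depend only on letters with index at most $\Delta$, and take divergences in $x_0$. Gaussian integration by parts, bounded convergence and (\ref{ibp}) give
\begin{align*}
\E|X_0-Z_0-\sigma^2\psi(Z)|^2&=k\sigma^2+\sigma^4\,\E\big[2\,\dv\psi(Z)+|\psi(Z)|^2\big]\\
&=k\sigma^2+\sigma^4\big(\E|\psi(X)-S|^2-\E|S|^2+o(1)\big).
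\end{align*}
The conditional mean in (\ref{bayes}) does at least as well, except at a bounded number of indices near $0$ and $n$. At those indices its mean square error is at most $k\sigma^2$. Multiply the distortion by $-s=1/(2\sigma^2)$ and add the information. This gives the claimed bound with $\E|\psi(X)-S|^2$ in place of $J_\Delta$. The infimum of this quantity over $\psi$ is $J_\Delta$.
\end{proof}

\section{Necessary Conditions of Optimality}\label{nec}
Let $dx$ denote counting measure or Lebesgue measure, and put
\[
z(y)=\int e^{s\rho(x,y)}dx,\qquad B_y(dx)=e^{s\rho(x,y)}dx/z(y).
\]
In the finite case $0\le\log z\le|\X|\theta$. In the Euclidean case $B_y=N(y,\sigma^2I)$ and $z=(2\pi\sigma^2)^{k/2}$. For a given kernel, define
\[
G_j=(X_{<j},Y^n),\qquad T_j=\E\,\KL(P_{X_j|G_j}\|B_{Y_j}).
\]

\begin{lemma}\label{chain}
If $\Lc_n(q,s)<\infty$, then
\begin{gather}
\Lc_n(q,s)\ge H+\frac1{n+1}\sum_{j=0}^n\big(T_j-\E\log z(Y_j)\big),\label{c1}\\
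\E\,\KL\big(P_{X_j^{j+r}|G_j}\,\big\|\,B_{Y_j}\times\cdots\times B_{Y_{j+r}}\big)=T_j+\cdots+T_{j+r},\quad j+r\le n.\label{c2}
\end{gather}
\end{lemma}
\begin{proof}
We have $I(X^n;Y^n)=I(X_{\le n};Y^n)\ge\sum_{j=0}^nI(X_j;Y^n|X_{<j})$. The $j$th term is $H-H(X_j|G_j)$, with differential entropy in the Euclidean case. Also
\begin{equation}\label{c3}
T_j-\E\log z(Y_j)=-H(X_j|G_j)-s\,\E\rho(X_j,Y_j).
\end{equation}
This proves (\ref{c1}). Equation (\ref{c2}) is the chain rule for relative entropy.
\end{proof}

Both converses use the following reduction. Take a first order optimal sequence. Repeating $q$ independently on consecutive blocks does not increase the cost, so we may assume that $q$ consists of identical copies whose number tends to infinity. Each term of (\ref{kerF}) or (\ref{kerE}) below, for the original kernel, is nonnegative and at most the corresponding term in any copy. It therefore suffices to estimate averages over $0\le j\le n-r$, for any fixed $r$.

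Let $\bE$ denote expectation with $j$ independent and uniform on $\{0,\ldots,n-r\}$, and let $\bar T$ be the average of $T_j$ over this range. Let $P$ be the law of $(j,G_j,X_j^{j+r})$. Let $Q$ have the same $(j,G_j)$-marginal, with $X_j,\ldots,X_{j+r}$ conditionally independent and distributed as $B_{Y_j},\ldots,B_{Y_{j+r}}$. By Lemmas~\ref{upF}, \ref{upE} and~\ref{chain},
\begin{gather}
\bar T=O(\omega),\qquad\KL(P\|Q)=O(\omega),\label{PQ}\\
\Lc_n(q,s)\ge H+\bar T-\bE\log z(Y_j)-o(\omega).\label{low}
\end{gather}

\subsection{Finite Alphabets}
\begin{theorem}\label{thF}
Under Assumption~\ref{AF}, for every stationary source,
\[
L^\Delta(s)=H-\kappa_\Delta e^s+o(e^s),\qquad s\to-\infty.
\]
If $\kappa_\Delta>0$, then
\begin{equation}\label{RF}
R^\Delta(D)=H-D\log\frac{e\kappa_\Delta}D+o(D),\qquad D\to0.
\end{equation}
If $\Delta=0$, every first order optimal sequence satisfies
\begin{equation}\label{kerF}
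\frac1{n+1}\sum_{j=0}^n\E\sum_{b\ne X_j}\Big|q_j(b;Y^{j-1},X^j)-e^s\,\frac{w(X_{<j};X_j,b)}{\pi(X_j|X_{<j})}\Big|=o(e^s).
\end{equation}
\end{theorem}
\begin{proof}
{\it Step 1: test functions.} Enumerate the rational-valued functions of finitely many letters of $x_{>\Delta}$, starting with the zero function, and fix $N$. For $a\ne b$ and $\pi(a|c)>0$, center each of the first $N$ functions under $P_{c,a}$. Let $\varphi(a,b;c,\cdot)$ be the first centered function that minimizes $\int e^\varphi dP_{c,b}$. If $\pi(a|c)=0$, put $\varphi=-N$.

Then $\varphi$ is bounded and measurable, and it depends on no letter beyond some index $r\ge\Delta$. By the variational formula behind (\ref{DV}),
\[
1\ge w_N(c;a,b):=1\{\rho(a,b)=1\}\,\pi(b|c)\int e^\varphi dP_{c,b}\ \downarrow\ w(c;a,b).
\]
Hence $\eta_N:=\E\sum_{a\ne b}(w_N-w)(C;a,b)\to0$.

Let $\varphi^X_j(a,b)$ be $\varphi$ evaluated at $(X_{<j},X_{j+1}^{j+r})$, and let $\varphi^Y_j(a,b)$ be $\varphi$ evaluated at $(X_{<j},Y_{j+1}^{j+r})$. Let $\xi_j(a,b)$ be functions of $(X_{<j},Y^{j-1})$ with $|\xi_j|\le1$. They are chosen below, and are zero if $\Delta>0$.

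{\it Step 2: errors are isolated.} For an event $A$ and $t>0$, (\ref{DV}) gives
\[
tP(A)\le\KL(P\|Q)+e^tQ(A).
\]
Under $Q$, the window $j,\ldots,j+r$ contains an error $X_l\ne Y_l$ with probability $O(\theta)$, and contains two errors with probability $O(\theta^2)$. By (\ref{PQ}), the first event has $P$-probability $O(\theta)$. Since $t$ is arbitrary, the second has $P$-probability $o(\theta)$.

{\it Step 3: a bound on the equivocation.} Define $G_j$-measurable weights by $W(Y_j)=1$ and
\[
W(a)=\theta^{\rho(a,Y_j)}\exp\{(\varphi_j^Y+\xi_j)(a,Y_j)\},\qquad a\ne Y_j.
\]
Comparing the conditional law of $X_j$ with the normalized weights, and using $\log(1+u)\le u$, we get
\[
H(X_j|G_j)\le-\E\log W(X_j)+\E\sum_{a\ne Y_j}W(a).
\]
By (\ref{c3}) and (\ref{low}),
\[
H-\Lc_n(q,s)\le-\bE\big[1\{X_j\ne Y_j\}(\varphi^Y_j+\xi_j)(X_j,Y_j)\big]+\bE\sum_{a\ne Y_j}W(a)+o(\theta).
\]
In the first term, replacing $\varphi^Y_j$ by $\varphi^X_j$ matters only when the window contains two errors, so it costs $o(\theta)$. In the second term, replacing $Y_j^{j+r}$ by $X_j^{j+r}$ costs $O(\theta^2)$, and the pairs with $\rho>1$ contribute $o(\theta)$. These estimates are uniform in $\xi_j$.

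By (\ref{MC}), given $(X_{\le j+\Delta},Y^j)$ the future has law $P_{C_j,X_j}$. Since $\pi(X_j|C_j)>0$ almost surely, the centering gives
\[
\E\big[1\{X_j\ne Y_j\}\varphi_j^X(X_j,Y_j)\big]=0.
\]
In the second term, integrate first over the future and then over $X_j$. For $\Delta=0$, use that $X_j$ has law $\pi(\cdot|C_j)$ given $(X_{<j},Y^{j-1})$. The result is
\begin{align}
H-\Lc_n(q,s)\le{}&-\bE\big[1\{X_j\ne Y_j\}\xi_j(X_j,Y_j)\big]\nonumber\\
&+\theta\,\bE\sum_{a\ne b}w_N(C_j;a,b)e^{\xi_j(a,b)}+o(\theta).\label{key}
\end{align}

{\it Step 4: the value.} Take $\xi_j=0$ in (\ref{key}), and let $N\to\infty$ after $\theta\to0$. Together with Lemma~\ref{upF}, this proves the expansion of $L^\Delta$.

Suppose $\kappa_\Delta>0$. By monotonicity of $L^\Delta$, for every $\theta_0>0$ the supremum in (\ref{leg}) may be restricted to $\theta\le\theta_0$ once $D$ is small. Since $\sup_\theta(D\log\theta-\kappa\theta)=-D\log(e\kappa/D)$, attained at $\theta=D/\kappa$, comparison with values of $\kappa$ on both sides of $\kappa_\Delta$ gives (\ref{RF}).

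{\it Step 5: the kernel.} Let $\Delta=0$, and put
\[
u_j(a,b)=\theta^{-1}\pi(a|X_{<j})\,q_j\big(b;Y^{j-1},(X^{j-1},a)\big)-w(X_{<j};a,b).
\]
The first term on the right of (\ref{key}) equals $-\theta\,\bE\sum_{a\ne b}(u_j+w)\xi_j$. Choose $\xi_j=t\,\mathrm{sign}(u_j)$ with $0<t\le1$, and use $e^{\xi_j}\le1+\xi_j+t^2$. Then
\[
\frac{H-\Lc_n(q,s)}\theta\le\kappa_0+t^2\kappa_0+e\,\eta_N-t\,\bE\sum_{a\ne b}|u_j(a,b)|+o(1).
\]
The left side tends to $\kappa_0$. Hence the left side of (\ref{kerF}), divided by $\theta$, has upper limit at most $t\kappa_0+e\eta_N/t$. Let $N\to\infty$ and then $t\to0$.
\end{proof}

\begin{corollary}\label{fail}
Let $\X$ be finite, let $\rho$ be the Hamming distortion, and let $\Delta=0$. Suppose that some first order optimal sequence has the form (\ref{sc}), with any choice of the $\nu_i$. Then $X_0$ and $X_{>0}$ are conditionally independent given $X_{<0}$. If the past tail $\sigma$-field of $X$ is trivial, then $X$ is i.i.d.
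\end{corollary}
\begin{proof}
Abbreviate $q_j(b;y^{j-1},(x^{j-1},a))$ by $q(b|a)$. For $a\ne b$, formula (\ref{sc}) implies
\[
q(b|a)\,q(a|b)=\theta^2\,q(a|a)\,q(b|b).
\]
Consider the event $\pi(a|C_j)\pi(b|C_j)>0$, with $j$ uniform. On this event, (\ref{kerF}) shows that $q(a|a)q(b|b)\to1$ in probability, and that
\[
\theta^{-2}q(b|a)\,q(a|b)-e^{-K(C_j;a,b)-K(C_j;b,a)}\to0
\]
in probability. The law of $C_j$ does not depend on $j$, so $K(C;a,b)=0$ almost surely on $\{\pi(a|C)\pi(b|C)>0\}$. This is the stated conditional independence.

By stationarity, the law of $X_1$ given $X_{\le0}$ then equals its law given $X_{\le-m}$ for every $m$. Letting $m\to\infty$ gives the last claim.
\end{proof}

\subsection{Euclidean Alphabets}
Here the centered test functions need not be Lipschitz. The next lemma smooths them, with a bias of smaller order than the smoothing scale.

\begin{lemma}\label{smooth}
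Suppose Assumption~\ref{AE} holds, $\Delta<\infty$, $\psi\in{\cal C}$, and $m=\E[\psi(X)|X_{\le\Delta}]$. There are functions $m_\delta(x_{\le\Delta})$, of class $C^1$ in $x_0^\Delta$, for which (\ref{ibp}) holds and, as $\delta\to0$,
\[
|m_\delta|\le\|\psi\|_\infty,\qquad|\nabla m_\delta|\le2\|\psi\|_\infty/\delta,\qquad\E|m_\delta-m|=o(\delta).
\]
Here $\nabla$ is the gradient in $x_0^\Delta$. Moreover, $\E(|\nabla m_\delta|-\Gamma)^+\to0$ for some integrable function $\Gamma$ of $X$.
\end{lemma}
\begin{proof}
Write $c=x_{<0}$ and $b=x_0^\Delta$. Let $f(c,\cdot)$ be the conditional law of $X_0^\Delta$ given $X_{<0}=c$, and put $u=mf$. Apply (\ref{ibp}) and its shifts to products $\alpha(c)\beta(b)\psi(x)$, with $\alpha\in{\cal C}$ and $\beta$ in a countable dense subset of $C_c^1$. For almost every $c$ this gives, in the sense of distributions,
\[
\nabla u=\E[\nabla\psi+\psi\,(S_0,\ldots,S_\Delta)\,|\,c,b]\,f .
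\]
The case $\psi=1$ gives $\nabla f$. So $f(c,\cdot)$ and $u(c,\cdot)$ belong to $W^{1,1}$, with norms that are integrable in $c$. It also follows that (\ref{ibp}) holds for every bounded measurable function of $(c,b)$ that is $C^1$ in $b$ with bounded gradient.

Let $\zeta$ be the probability density proportional to $\exp(-\sqrt{1+|b|^2})$. It is even and satisfies $|\nabla\zeta|\le\zeta$. For a function $v$ of $b$, let $v^\delta$ be its convolution with $\zeta$ at scale $\delta$. Define $m_\delta=u^\delta/f^\delta$. The two uniform bounds follow from $|u|\le\|\psi\|_\infty f$ and $|\nabla\zeta|\le\zeta$.

For $v\in W^{1,1}$, translation is differentiable in $L^1$, and $\zeta$ has mean zero. Hence $\|v^\delta-v\|_1/\delta$ tends to zero, and it is bounded by a constant times $\|\nabla v\|_1$. By dominated convergence in $c$, both $u^\delta-u$ and $f^\delta-f$ are $o(\delta)$ in $L^1(db\times P_{X_{<0}})$. Finally,
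\begin{align*}
f\,(m_\delta-m)&=(u^\delta-u)+m_\delta(f-f^\delta),\\
f\,\nabla m_\delta&=(\nabla u)^\delta-m_\delta(\nabla f)^\delta+(f-f^\delta)\nabla m_\delta .
\end{align*}
These identities give the remaining claims, with $\Gamma=(|\nabla u|+\|\psi\|_\infty|\nabla f|)/f$.
\end{proof}

\begin{theorem}\label{thE}
Under Assumption~\ref{AE}, for $0\le\Delta\le\infty$,
\begin{gather}
L^\Delta(s)=H-\frac k2\log(2\pi\sigma^2)+\frac{J_\Delta}2\sigma^2+o(\sigma^2),\qquad s\to-\infty,\label{LE}\\
R^\Delta(D)=H-\frac k2\log\frac{2\pi eD}k+\frac{J_\Delta}{2k}D+o(D),\qquad D\to0.\label{RE}
\end{gather}
Every first order optimal sequence satisfies
\begin{equation}\label{kerE}
\frac1{n+1}\sum_{j=0}^n\E\,\KL\big(P_{X_j|Y^j}\,\big\|\,N(Y_j,\sigma^2I)\big)=o(\sigma^2).
\end{equation}
If $\tilde q_j$ denotes the right side of (\ref{sc}) with $\nu_j=P_{Y_j|Y^{j-1}}$, it also satisfies
\begin{equation}\label{kerE2}
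\frac1{n+1}\sum_{j=0}^n\E\,\KL\big(P_{Y_j|Y^{j-1},X_j}\,\big\|\,\tilde q_j\big)=o(\sigma^2).
\end{equation}
\end{theorem}
\begin{proof}
Put $F_j=(X_{<j},Y^j)$ and $T_j^0=\E\,\KL(P_{X_j|F_j}\|B_{Y_j})$. Then
\[
T_j=T_j^0+\E\,\KL(P_{X_j|G_j}\|P_{X_j|F_j}).
\]
By convexity, $T_j^0$ is at least the $j$th term of (\ref{kerE}). For $\Delta=\infty$, (\ref{LE}) and (\ref{kerE}) therefore follow from (\ref{c1}) and Lemma~\ref{upE}. In Steps 1 to 3, let $\Delta<\infty$.

{\it Step 1: test functions.} Fix $\psi\in{\cal C}^k$, depending on no letter beyond an index $r\ge\Delta$, and apply Lemma~\ref{smooth} to its components. Since $\E|m_\delta-m|=o(\delta)$, we can choose $\delta=\delta(\sigma)\to0$ so that
\begin{equation}\label{delta}
\sigma/\delta\to0,\qquad\E|m_\delta-m|=o(\sigma).
\end{equation}
Put $\varphi=\psi-m_\delta$ and $\varphi^0=\psi-m$. Let $\varphi^X_j$, $\varphi^0_j$ and $(\dv\varphi)_j$ be the values of $\varphi$, $\varphi^0$ and the $x_0$-divergence of $\varphi$ at $(X_{<j},X_j^{j+r})$. Let $\varphi_j^Y$ be the value of $\varphi$ at $(X_{<j},Y_j^{j+r})$. It is $G_j$-measurable.

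Set $\varepsilon_l=(X_l-Y_l)/\sigma$ and $\varepsilon=\varepsilon_j^{j+r}$. Under $Q$, the vector $\varepsilon$ is standard Gaussian and independent of $(j,G_j)$. By (\ref{PQ}), its law under $P$ tends to the standard Gaussian law in total variation. The function $\varphi$ is uniformly bounded, and it is $O(1/\delta)$-Lipschitz in $x_0^r$. So (\ref{delta}) yields
\begin{equation}\label{close}
\bE|\varphi^Y_j-\varphi_j^0|^2\to0 .
\end{equation}

Let $\chi(v)=\chi_1(v/R)$, where $\chi_1$ is smooth and compactly supported in $\mathbb R^k$, takes values in $[0,1]$, and equals $1$ on the unit ball. Put $\tau(v)=\chi(v)v-\nabla\chi(v)$. For a standard Gaussian vector $N$ and a $C^1$ field $V$ with bounded derivative,
\begin{equation}\label{stein}
\E[\tau(N)\cdot V(N)]=\E[\chi(N)\,\dv V(N)].
\end{equation}
In particular $\E\tau(N)=0$. The covariance $\Sigma_R$ of $\tau(N)$ tends to $I$ as $R\to\infty$. Constants below may depend on $\psi$ and $R$.

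{\it Step 2: causality correlates the error with later outputs.} Let
\[
g=\sigma^{-1}\tau(\varepsilon_j)\cdot(\varphi^X_j-\varphi_j^Y)-\chi(\varepsilon_j)(\dv\varphi)_j .
\]
By (\ref{stein}), $\int g\,dQ=0$. Also $\delta|g|\le\mathrm{const}\cdot(1+|\varepsilon|)$, so $\log\int e^{\pm\sigma\delta g}dQ=O(\sigma^2)$. Applying (\ref{DV}) to $\pm\sigma\delta g$ and using (\ref{PQ}), we find
\[
|\bE g|=O(\sigma/\delta)\to0 .
\]
By (\ref{MC}), $\varphi_j^0$ has mean zero given $(X_{\le j+\Delta},Y^j)$. Therefore, by (\ref{delta}),
\[
\bE[\tau(\varepsilon_j)\cdot\varphi_j^X]=\bE[\tau(\varepsilon_j)\cdot(\varphi_j^X-\varphi_j^0)]=o(\sigma).
\]
Combining the last two displays with (\ref{ibp}) gives
\[
\sigma^{-1}\bE[\tau(\varepsilon_j)\cdot\varphi_j^Y]=\E[\varphi^0\cdot S]+\bE\big[(1-\chi(\varepsilon_j))(\dv\varphi)_j\big]+o(1).
\]
The factor $1-\chi(\varepsilon_j)$ vanishes outside an event whose probability tends to $P(|N|>R)$. By Lemma~\ref{smooth}, $|\dv\varphi|$ is bounded by a fixed integrable function, up to a term that vanishes in $L^1$. Hence
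\begin{equation}\label{corr}
\liminf\ \sigma^{-1}\bE[\tau(\varepsilon_j)\cdot\varphi_j^Y]\ge\E[\varphi^0\cdot S]-\eta_R,
\end{equation}
where $\eta_R\to0$ as $R\to\infty$, for fixed $\psi$.

{\it Step 3: the correlation costs information.} Let $\bar\tau_j$ and $\Xi_j$ be the conditional mean and covariance of $\tau(\varepsilon_j)$ given $F_j$. Since $\tau$ is bounded and the average $\bar T^0$ of the $T_j^0$ is $O(\sigma^2)$, Pinsker's inequality gives
\[
\bE|\bar\tau_j|^2=O(\sigma^2),\qquad\bE|\Xi_j-\Sigma_R|\to0 .
\]
By (\ref{MC}), $\bE[\bar\tau_j\cdot\varphi_j^0]=0$. With (\ref{close}) and the Cauchy--Schwarz inequality, this shows that $\bE[\bar\tau_j\cdot\varphi_j^Y]=o(\sigma)$.

Conditionally on $G_j$, apply (\ref{DV}) to $P_{X_j|G_j}$, $P_{X_j|F_j}$ and the function $\sigma(\tau(\varepsilon_j)-\bar\tau_j)\cdot\varphi_j^Y$ of $X_j$. This function is uniformly $O(\sigma)$ and has mean zero under $P_{X_j|F_j}$. Expanding the exponential gives
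\[
\bar T-\bar T^0\ge\sigma\,\bE\big[(\tau(\varepsilon_j)-\bar\tau_j)\cdot\varphi_j^Y\big]-\frac{\sigma^2}2\bE\big[\varphi_j^Y\cdot\Xi_j\varphi_j^Y\big]-O(\sigma^3).
\]
By (\ref{close}) and (\ref{corr}),
\[
\liminf\frac{\bar T-\bar T^0}{\sigma^2}\ge\E[\varphi^0\cdot S]-\frac12\E[\varphi^0\cdot\Sigma_R\varphi^0]-\eta_R .
\]
Let $R\to\infty$, and then let $\psi\to S$ in $L^2$, so that $\varphi^0\to S-\E[S|X_{\le\Delta}]$. The right side tends to $J_\Delta/2$. If $A$ denotes the left side of (\ref{kerE}), then (\ref{low}) now gives
\[
\Lc_n(q,s)\ge H-\frac k2\log(2\pi\sigma^2)+\frac{J_\Delta}2\sigma^2+A-o(\sigma^2).
\]
Together with Lemma~\ref{upE}, this proves (\ref{LE}) and (\ref{kerE}).

{\it Step 4: consequences.} Given $Y^{j-1}$, the $j$th term of (\ref{kerE}) is the relative entropy between the law of $(X_j,Y_j)$ and $\nu_j(dy)B_y(dx)$. Under the latter measure, the conditional law of $y$ given $x$ is $\tilde q_j$. The chain rule gives (\ref{kerE2}).

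To obtain (\ref{RE}), put $v=k\sigma^2/D$. By (\ref{LE}),
\[
L^\Delta(s)+sD=H-\frac k2\log\frac{2\pi eD}k-\frac k2\Big(\log v+\frac1v-1\Big)+\Big(\frac{J_\Delta}2+o(1)\Big)\sigma^2 .
\]
The choice $v=1$ gives the lower bound in (\ref{RE}). For $\sigma\ge\sigma_0$ the left side is bounded above uniformly in $D$, so these values do not affect (\ref{leg}) as $D\to0$. For $\sigma\le\sigma_0$ the last term is bounded. Hence values of $v$ that do at least as well as $v=1$ stay bounded. For such values the last term is $O(D)$, which forces $v\to1$. This gives the upper bound.
\end{proof}

\section{Realization of Causal Rate Distortion Function at Small Distortion}\label{real}
For finite alphabets, the kernels in Step 1 of Lemma~\ref{upF} are first order optimal when $M$ grows slowly and $R$ and $n$ are large. They are realized by a randomized sliding window sensor, without feedback. For Euclidean alphabets, Lemma~\ref{upE} and Theorem~\ref{thE} give a realization taken from classical filtering.

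\begin{corollary}
Under Assumption~\ref{AE}, the cascade (\ref{bayes}) of a white Gaussian sensor and the Bayesian filter (the fixed lag smoother if $\Delta>0$) is first order optimal when $n$ grows fast enough. Moreover,
\[
R^c(D)-R^\infty(D)=\frac{J_0}{2k}D+o(D).
\]
\end{corollary}

\begin{remark}\rm
Let $X_i=F(X_{i-1},\ldots,X_{i-p})+W_i$ be a scalar stationary process with finite variance. Assume that $F$ is $C^1$ with bounded gradient, and that $W_i$ is independent of $X_{<i}$, with score $\gamma$ and finite Fisher information $J(W)$. Differentiating the joint density gives
\[
S=\gamma(W_0)-\sum_{l=1}^p\gamma(W_l)\,\partial_lF(X_{l-1},\ldots,X_{l-p}).
\]
The terms are martingale differences, so
\[
R^\Delta(D)=h(W)-\frac12\log(2\pi eD)+\frac D2J(W)\sum_{l>\Delta}\E(\partial_lF)^2+o(D).
\]
For $F(x)=ax$ with $0<|a|<1$, the lower bound of \cite{KH} is $\frac12\log(a^2+N(W)/D)$, where $N(W)$ is the entropy power. Its coefficient of $D$ is $a^2/(2N(W))$, while the true coefficient for $\Delta=0$ is $a^2J(W)/2$. By the equality case of Stam's inequality, the two agree only for Gaussian noise.
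\end{remark}

\begin{remark}\rm
Let $X$ be a finite Markov chain with positive transition matrix $\Pi$ and stationary law $\mu$, and let $\rho$ be the Hamming distortion. Then
\[
\kappa_0=\sum_b\mu(b)\sum_{a\ne b}e^{-\KL(\Pi(a,\cdot)\|\Pi(b,\cdot))},\qquad\kappa_\Delta=|\X|-1\quad(\Delta\ge1).
\]
For $\Delta=1$, expansion (\ref{RF}) agrees with the Shannon lower bound up to $o(D)$. Therefore
\[
R^c(D)-R^\infty(D)=D\log\frac{|\X|-1}{\kappa_0}+o(D).
\]
For the symmetric binary chain with crossover probability $p$, (\ref{RF}) agrees with the exact formula $h_2(p+D-2pD)-h_2(D)$ of \cite{SKC}, where $h_2$ is the binary entropy function.
\end{remark}

\end{document}
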